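# On a short proof of the null limit of the dual trace test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alothman, Dong and Artemiou [1] test the dual marginal coordinate hypotheses with a difference of two canonical correlation traces, and show that its null limit is a weighted sum of chi-square variables. Their proof splits the statistic by two block factorizations and expands each part asymptotically. We prove the same theorem, with the same weights, by completing one square. A recentering of the sample cross-covariance matrix changes both traces by exactly the same amount, and the central limit theorem then gives the result. No partitioned inverse, sample residual or expansion of a matrix inverse is needed.

*Keywords:* Canonical correlation analysis, Dual marginal coordinate hypotheses, Pillai trace, Weighted chi-square distribution

## 1. Introduction

This paper concerns a test of whether a subvector of $\mathbf x\in\mathbb R^p$ and a subvector of $\mathbf y\in\mathbb R^q$ carry all the dependence between $\mathbf x$ and $\mathbf y$. In canonical correlation analysis (CCA) [5], Fujikoshi [4] studies this question under normality through the likelihood ratio. Model-free tests for one group of variables include the marginal coordinate test of Cook [2] and the trace tests of Yu et al. [8]. Alothman et al. [1] extend the trace test to both groups. Their main result, Theorem 1 in [1], is the asymptotic null distribution of the extended statistic.

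The proof in [1], which is the only earlier one we know of, has three stages. First, block factorizations of the two inverse covariance matrices split the statistic into two terms (Propositions 3 and 5 there). Related increment formulas appear in McKeague and Zhang [6]. Second, each term contains estimated regression residuals and needs its own asymptotic expansion (Lemmas 1 and 2 there). Third, the expansions are stacked and the central limit theorem is applied.

We replace the first two stages by one exact identity that treats both groups together. The identity is suggested by the least squares formulation of CCA in Wu et al. [7], where our recentered matrix appears in a condition for support recovery. The underlying idea is classical in linear models: an extra sum of squares does not change when a member of the smaller model is subtracted from the response. Our contribution is to apply this idea to the dual trace statistic. The resulting proof uses only the law of large numbers, the central limit theorem, Slutsky's theorem and the continuous mapping theorem.

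Section 2 recalls the test, and Section 3 gives the identity. The limit theorem is stated in Section 4. Section 5 contains two examples and Section 6 some closing comments. Proofs are collected in the Appendix.

## 2. Review of the CCA-based trace test

Throughout, $\mathbf x$ and $\mathbf y$ have mean zero and positive definite covariance matrices, and we observe $n$ iid copies of $(\mathbf x,\mathbf y)$. Fix $\mathcal F\subseteq\{1,\dots,p\}$ and $\mathcal G\subseteq\{1,\dots,q\}$, of sizes $p_1$ and $q_1$. Put $p_2=p-p_1$ and $q_2=q-q_1$. Blocks of dimension zero are omitted. The null hypothesis is

$$
\mathcal H_0:\quad \mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}\quad\text{and}\quad \mathbf y\perp\!\!\!\perp\mathbf x\mid\mathbf y_{\mathcal G},
$$

and the linearity condition of [1] is

$$
\mathrm E(\mathbf x_{\mathcal F^c}\mid\mathbf x_{\mathcal F})\text{ is linear in }\mathbf x_{\mathcal F},\qquad
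\mathrm E(\mathbf y_{\mathcal G^c}\mid\mathbf y_{\mathcal G})\text{ is linear in }\mathbf y_{\mathcal G}. \tag{1}
$$

For mean zero random vectors $\mathbf a$ and $\mathbf b$, write

$$
\boldsymbol\Sigma_{\mathbf a}=\operatorname{var}(\mathbf a),\qquad
\mathbf S_{\mathbf{ab}}=\frac1n\sum_{i=1}^n\mathbf a^{(i)}(\mathbf b^{(i)})^\top-\bar{\mathbf a}\bar{\mathbf b}^\top,\qquad
\mathbf S_{\mathbf a}=\mathbf S_{\mathbf{aa}}.
$$

The sum of the squared sample canonical correlations, or Pillai trace, is $T(\mathbf a,\mathbf b)=\operatorname{tr}(\mathbf S_{\mathbf a}^{-1}\mathbf S_{\mathbf{ab}}\mathbf S_{\mathbf b}^{-1}\mathbf S_{\mathbf{ab}}^\top)$. The test statistic, denoted by $\hat\delta_{-\mathcal F}^{-\mathcal G}$ in [1], is

$$
\hat\delta=T(\mathbf x,\mathbf y)-T(\mathbf x_{\mathcal F},\mathbf y_{\mathcal G}).
$$

We work on the event that $\mathbf S_{\mathbf x}$ and $\mathbf S_{\mathbf y}$ are invertible, whose probability tends to one.

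The weights of the limit are defined through the population residuals $\boldsymbol\gamma_{\mathbf b|\mathbf a}=\mathbf b-\mathrm E(\mathbf b\mathbf a^\top)\boldsymbol\Sigma_{\mathbf a}^{-1}\mathbf a$. Let $\mathbf u_1,\mathbf u_2,\mathbf v_1,\mathbf v_2$ be obtained by applying the standardization $\mathbf a\mapsto\boldsymbol\Sigma_{\mathbf a}^{-1/2}\mathbf a$ to

$$
\mathbf x_{\mathcal F},\qquad \boldsymbol\gamma_{\mathbf x_{\mathcal F^c}|\mathbf x_{\mathcal F}},\qquad
\mathbf y_{\mathcal G},\qquad \boldsymbol\gamma_{\mathbf y_{\mathcal G^c}|\mathbf y_{\mathcal G}},
$$

respectively. With $L=qp_2+p_1q_2=pq-p_1q_1$, define

$$
\boldsymbol\vartheta=\begin{pmatrix}
\operatorname{vec}(\boldsymbol\Sigma_{\mathbf y}^{-1/2}\boldsymbol\gamma_{\mathbf y|\mathbf x_{\mathcal F}}\mathbf u_2^\top)\\[2pt]
\operatorname{vec}(\boldsymbol\Sigma_{\mathbf x_{\mathcal F}}^{-1/2}\boldsymbol\gamma_{\mathbf x_{\mathcal F}|\mathbf y_{\mathcal G}}\mathbf v_2^\top)
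\end{pmatrix}\in\mathbb R^L,\qquad
\boldsymbol\Omega=\mathrm E(\boldsymbol\vartheta\boldsymbol\vartheta^\top). \tag{2}
$$

This is the limiting covariance matrix $\boldsymbol\Omega$ in the Appendix of [1], written with population centering.

## 3. The principle of recentering

Let $\mathbf u=(\mathbf u_1^\top,\mathbf u_2^\top)^\top$ and $\mathbf v=(\mathbf v_1^\top,\mathbf v_2^\top)^\top$. These are invertible linear transformations of $\mathbf x$ and $\mathbf y$. Since a residual is uncorrelated with its regressors, $\operatorname{var}(\mathbf u)=\mathbf I_p$ and $\operatorname{var}(\mathbf v)=\mathbf I_q$. For a $p\times q$ matrix $\mathbf A$, we call the upper left $p_1\times q_1$ block $\mathbf A_{11}$ its *corner*.

Under the null hypothesis, the cross-covariance of $\mathbf u$ and $\mathbf v$ vanishes outside the corner. This fact is also used in [1], and we include its short proof.

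**Proposition 1.** *If* (1) *and $\mathcal H_0$ hold, then $\mathbf K=\mathrm E(\mathbf u\mathbf v^\top)$ has the form*

$$
\mathbf K=\begin{pmatrix}\mathbf R&\mathbf 0\\ \mathbf 0&\mathbf 0\end{pmatrix},\qquad \mathbf R\in\mathbb R^{p_1\times q_1}. \tag{3}
$$

The next result is the key step, and it is purely algebraic.

**Proposition 2.** *Let $\mathbf K$ be any matrix of the form* (3)*, and let $\mathbf D=\mathbf S_{\mathbf{uv}}-\mathbf S_{\mathbf u}\mathbf K\mathbf S_{\mathbf v}$. Then*

$$
\hat\delta=\operatorname{tr}(\mathbf S_{\mathbf u}^{-1}\mathbf D\,\mathbf S_{\mathbf v}^{-1}\mathbf D^\top)
-\operatorname{tr}(\mathbf S_{\mathbf u_1}^{-1}\mathbf D_{11}\mathbf S_{\mathbf v_1}^{-1}\mathbf D_{11}^\top). \tag{4}
$$

Thus $\mathbf S_{\mathbf{uv}}$ can be replaced by $\mathbf D$ in both traces without changing their difference. For $\mathbf K=\mathrm E(\mathbf u\mathbf v^\top)$, the matrix $\mathbf D$ is of order $n^{-1/2}$. Each trace in (4) is then already of order $n^{-1}$, so the inverse matrices matter only through their limits, which are identity matrices. Asymptotically, $n\hat\delta$ is the sum of squares of the $pq-p_1q_1$ entries of $\sqrt n\,\mathbf D$ outside the corner.

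To see where the identity comes from, let $\mathbf U$ and $\mathbf V$ be the centered data matrices and let $\|\cdot\|$ denote the Frobenius norm. The loss $\|\mathbf I_n-n^{-1}\mathbf U\mathbf B\mathbf V^\top\|^2$ of [7] has minimum $n-T(\mathbf u,\mathbf v)$ over all $\mathbf B$. Its minimum over matrices of the form (3) is $n-T(\mathbf u_1,\mathbf v_1)$. Hence $\hat\delta$ is a single extra sum of squares, and (4) results from subtracting $n^{-1}\mathbf U\mathbf K\mathbf V^\top$ from the response $\mathbf I_n$. The proof in the Appendix does not rely on this interpretation.

## 4. The asymptotic null distribution

No moment condition is displayed in Theorem 1 of [1]. Its proof expands the sample means of $\mathbf x\mathbf y^\top$, $\mathbf x\mathbf x_{\mathcal F}^\top$ and $\mathbf y\mathbf y_{\mathcal G}^\top$ at the root-$n$ rate, and so tacitly takes these products to have finite variance. We make this assumption explicit:

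$$
\mathrm E\big(\|\mathbf x\|^2\|\mathbf y\|^2+\|\mathbf x\|^2\|\mathbf x_{\mathcal F}\|^2+\|\mathbf y\|^2\|\mathbf y_{\mathcal G}\|^2\big)<\infty. \tag{5}
$$

Finite fourth moments imply (5). Section 5.2 shows that the conclusion can fail without (5), even when $\boldsymbol\Omega$ is finite. We write $\rightsquigarrow$ for convergence in distribution as $n\to\infty$.

**Theorem 1** (Alothman et al. [1])**.** *Assume* (1) *and* (5)*, and let $\tau_1\ge\cdots\ge\tau_L$ be the eigenvalues of $\boldsymbol\Omega$ in* (2)*. If $\mathcal H_0$ holds, then*

$$
n\hat\delta\rightsquigarrow\sum_{\ell=1}^{L}\tau_\ell\,\chi^2_\ell(1),\qquad L=pq-p_1q_1,
$$

*where the $\chi^2_\ell(1)$ are independent chi-square variables on one degree of freedom.*

The choices $\mathcal G=\{1,\dots,q\}$ and $\mathcal F=\{1,\dots,p\}$ give Corollaries 1 and 2 of [1], respectively. The matrix $\boldsymbol\Omega$ may be singular, and the canonical correlations are unrestricted.

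## 5. Examples

Neither example is used in the proof of Theorem 1. Both are derived at the end of the Appendix.

### 5.1. Normal data

Let $(\mathbf x,\mathbf y)$ be jointly normal and satisfy $\mathcal H_0$. Denote the nonzero canonical correlations by $\rho_1,\dots,\rho_r$, and put $m=p_2+q_2$. The limit in Theorem 1 is then

$$
\chi^2(L-rm)+\sum_{k=1}^r(1-\rho_k^2)\,\chi^2_k(m), \tag{6}
$$

with independent summands. In Model 1 of [1] with $\mathcal F=\{1,2\}$ and $\mathcal G=\{3,4\}$, we have $L=16$, $m=5$, $r=1$ and $\rho_1^2=8/11$. The limit is therefore $\chi^2(11)+(3/11)\chi^2(5)$.

### 5.2. Heavy-tailed data

Let $X_1$ be symmetric with $\Pr(|X_1|>t)=t^{-5/2}$ for $t\ge1$. Let $\epsilon_1,\epsilon_2$ be fair random signs, independent of each other and of $X_1$. Define

$$
X_2=\epsilon_1\max(X_1,0),\qquad Y=\epsilon_2\min(X_1,0).
$$

Take $\mathbf x=(X_1,X_2)^\top$, $\mathbf y=Y$ and $\mathcal F=\mathcal G=\{1\}$. Every assumption of Theorem 1 other than (5) holds, and $\boldsymbol\Omega=0$. Nevertheless $n\hat\delta\to\infty$ in probability. Some moment condition must therefore be understood in the statement in [1].

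## 6. Concluding remarks

We have derived the null limit of the dual trace statistic from the exact identity (4), without splitting the statistic or expanding estimated residuals. The argument also explains the number of terms in the limit: $L$ counts the entries of a $p\times q$ matrix outside a $p_1\times q_1$ corner. Linearity and conditional independence enter only through (3), so Theorem 1 remains true whenever $\mathrm E(\mathbf u\mathbf v^\top)$ has that form and (5) holds.

## Appendix

**Proof of Proposition 1.** A linear conditional mean equals the least squares predictor, so (1) gives $\mathrm E(\mathbf u_2\mid\mathbf x_{\mathcal F})=\mathbf 0$. Under $\mathcal H_0$ it follows that $\mathrm E(\mathbf u_2\mid\mathbf x_{\mathcal F},\mathbf y)=\mathbf 0$, and hence $\mathrm E(\mathbf u_2\mathbf v^\top)=\mathbf 0$. Exchanging $\mathbf x$ and $\mathbf y$ gives $\mathrm E(\mathbf u\mathbf v_2^\top)=\mathbf 0$. □

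**Proof of Proposition 2.** By the cyclic property of the trace, $T(\mathbf A\mathbf a,\mathbf B\mathbf b)=T(\mathbf a,\mathbf b)$ for invertible $\mathbf A$ and $\mathbf B$. Hence $\hat\delta=T(\mathbf u,\mathbf v)-T(\mathbf u_1,\mathbf v_1)$.

By (3), the corner of $\mathbf S_{\mathbf u}\mathbf K\mathbf S_{\mathbf v}$ is $\mathbf S_{\mathbf u_1}\mathbf R\mathbf S_{\mathbf v_1}$, so $\mathbf D_{11}=\mathbf S_{\mathbf u_1\mathbf v_1}-\mathbf S_{\mathbf u_1}\mathbf R\mathbf S_{\mathbf v_1}$. Multiplying out,

$$
\begin{aligned}
\operatorname{tr}(\mathbf S_{\mathbf u}^{-1}\mathbf D\,\mathbf S_{\mathbf v}^{-1}\mathbf D^\top)
&=T(\mathbf u,\mathbf v)-\operatorname{tr}\{\mathbf K^\top(2\mathbf S_{\mathbf{uv}}-\mathbf S_{\mathbf u}\mathbf K\mathbf S_{\mathbf v})\},\\
\operatorname{tr}(\mathbf S_{\mathbf u_1}^{-1}\mathbf D_{11}\mathbf S_{\mathbf v_1}^{-1}\mathbf D_{11}^\top)
&=T(\mathbf u_1,\mathbf v_1)-\operatorname{tr}\{\mathbf R^\top(2\mathbf S_{\mathbf u_1\mathbf v_1}-\mathbf S_{\mathbf u_1}\mathbf R\mathbf S_{\mathbf v_1})\}.
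\end{aligned}
$$

The two subtracted terms are equal, because $\operatorname{tr}(\mathbf K^\top\mathbf A)=\operatorname{tr}(\mathbf R^\top\mathbf A_{11})$ for every $p\times q$ matrix $\mathbf A$. The difference of the two lines is (4). □

**Proof of Theorem 1.** Take $\mathbf K=\mathrm E(\mathbf u\mathbf v^\top)$, which has the form (3) by Proposition 1. Write

$$
\mathbf D=(\mathbf S_{\mathbf{uv}}-\mathbf K)-(\mathbf S_{\mathbf u}\mathbf K-\mathbf K)\,\mathbf S_{\mathbf v}-(\mathbf K\mathbf S_{\mathbf v}-\mathbf K).
$$

Apart from products of sample means, which are $O_p(n^{-1})$, the three terms in parentheses are the sample averages of $\mathbf u\mathbf v^\top-\mathbf K$, $\mathbf u\mathbf u^\top\mathbf K-\mathbf K$ and $\mathbf K\mathbf v\mathbf v^\top-\mathbf K$. These have mean zero. They have finite variance by (5), since $\mathbf K^\top\mathbf u$ is linear in $\mathbf x_{\mathcal F}$ and $\mathbf K\mathbf v$ is linear in $\mathbf y_{\mathcal G}$. Also $\mathbf S_{\mathbf u}\to\mathbf I_p$ and $\mathbf S_{\mathbf v}\to\mathbf I_q$ in probability.

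The multivariate central limit theorem and Slutsky's theorem give $\sqrt n\,\mathbf D\rightsquigarrow\mathbf N$, where $\mathbf N$ is a centered normal matrix whose entries have the same covariances as those of

$$
\boldsymbol\Xi=\mathbf u\mathbf v^\top-\mathbf u\mathbf u^\top\mathbf K-\mathbf K\mathbf v\mathbf v^\top+\mathbf K.
$$

By (4) and the continuous mapping theorem,

$$
n\hat\delta\rightsquigarrow\|\mathbf N\|^2-\|\mathbf N_{11}\|^2. \tag{A.1}
$$

This limit is the squared length of the centered normal vector formed by the $L$ entries of $\mathbf N$ outside the corner. After a rotation to principal axes, it is a sum of independent $\chi^2(1)$ variables weighted by the eigenvalues of the covariance matrix of that vector.

It remains to identify these eigenvalues. By (3), the entries of $\boldsymbol\Xi$ outside the corner form the last $p_2$ rows $\mathbf u_2(\mathbf v-\mathbf K^\top\mathbf u)^\top$ and the upper right block $(\mathbf u_1-\mathbf R\mathbf v_1)\mathbf v_2^\top$. Write $\mathbf v=\mathbf O\boldsymbol\Sigma_{\mathbf y}^{-1/2}\mathbf y$, where $\mathbf O$ is orthogonal because $\operatorname{var}(\mathbf v)=\mathbf I_q$. Since $\mathbf K^\top\mathbf u=\mathrm E(\mathbf v\mathbf u_1^\top)\mathbf u_1$ and $\mathbf R=\mathrm E(\mathbf u_1\mathbf v_1^\top)$,

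$$
\mathbf v-\mathbf K^\top\mathbf u=\mathbf O\boldsymbol\Sigma_{\mathbf y}^{-1/2}\boldsymbol\gamma_{\mathbf y|\mathbf x_{\mathcal F}},\qquad
\mathbf u_1-\mathbf R\mathbf v_1=\boldsymbol\Sigma_{\mathbf x_{\mathcal F}}^{-1/2}\boldsymbol\gamma_{\mathbf x_{\mathcal F}|\mathbf y_{\mathcal G}}.
$$

Comparison with (2) shows that these $L$ entries are a fixed orthogonal transformation of $\boldsymbol\vartheta$. Their covariance matrix therefore has eigenvalues $\tau_1,\dots,\tau_L$. □

**Derivation for Section 5.1.** Normality implies (1) and (5). By (3), the vectors $(\mathbf u_1,\mathbf v_1)$, $\mathbf u_2$ and $\mathbf v_2$ are independent. The three blocks of $\boldsymbol\Xi$ outside the corner,

$$
\mathbf u_2(\mathbf v_1-\mathbf R^\top\mathbf u_1)^\top,\qquad (\mathbf u_1-\mathbf R\mathbf v_1)\mathbf v_2^\top,\qquad \mathbf u_2\mathbf v_2^\top,
$$

are thus uncorrelated. With the entries suitably ordered, their covariance matrices are $\mathbf I_{p_2}\otimes(\mathbf I_{q_1}-\mathbf R^\top\mathbf R)$, $\mathbf I_{q_2}\otimes(\mathbf I_{p_1}-\mathbf R\mathbf R^\top)$ and $\mathbf I_{p_2q_2}$. The nonzero singular values of $\mathbf R$ are $\rho_1,\dots,\rho_r$, which gives (6). □

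**Derivation for Section 5.2.** Given $X_1$, the variables $X_2$ and $Y$ are independent with mean zero, so (1) and $\mathcal H_0$ hold. The three variables are uncorrelated and have finite positive variances. Hence $\boldsymbol\vartheta$ is a multiple of $X_2Y=0$, and $\boldsymbol\Omega=0$.

Inverting the $2\times2$ matrix $\mathbf S_{\mathbf x}$ gives

$$
\hat\delta=\frac{(S_{X_2Y}-S_{X_1X_2}S_{X_1Y}/S_{X_1})^2}{S_Y\,(S_{X_2}-S_{X_1X_2}^2/S_{X_1})}. \tag{A.2}
$$

The denominator and $S_{X_1}$ converge in probability to positive constants, and $S_{X_2Y}=-\bar X_2\bar Y=O_p(n^{-1})$.

We use the stable limit theorem [3, Section XVII.5]: if $\xi_i$ are iid and symmetric with $\Pr(|\xi_i|>t)\sim ct^{-\alpha}$, where $c>0$ and $0<\alpha<2$, then $n^{-1/\alpha}\sum_{i=1}^n\xi_i$ converges in distribution to a stable law with a density. Both $X_1X_2$ and $X_1Y$ satisfy this hypothesis with $\alpha=5/4$ and $c=1/2$.

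Thus $n^{1/5}|S_{X_1X_2}|$ and $n^{1/5}|S_{X_1Y}|$ are bounded away from zero in probability. By (A.2), so is $n^{4/5}\hat\delta$, and therefore $n\hat\delta\to\infty$ in probability. □
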